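# A Sharp Threshold for Secure Identification over Gaussian Channels with a Finite-Resolution Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure identification over the Gaussian wiretap channel obeys a dichotomy: any excess noise at the wiretapper, however small, permits secure identification at the full capacity of the main channel. This result grants unlimited resolution to both receivers. We keep the unlimited wiretapper, give the legitimate receiver an arbitrary fixed analog-to-digital converter with finitely many levels, and determine how small the excess noise may be. Let the ratio of the noise variances be $1+\varepsilon$. Under an average power constraint, and as the blocklength $n$ grows, there is a sharp threshold at
$$\varepsilon=\frac{c_*}{\ln n\,(\ln\ln n)^2},\qquad c_*=4.214\ldots$$
With any larger constant, secure identification reaches the capacity of the quantized main channel. With any smaller constant, not even two messages can be identified with vanishing errors and leakage, at any power. The constant is explicit and depends neither on the converter nor on the power. We also show that the secrecy capacity is $\exp\{-(c_*+o(1))/(\varepsilon\ln^2(1/\varepsilon))\}$ as $\varepsilon\to0$, whereas it is linear in $\varepsilon$ without the converter. Both results extend to multi-antenna channels in which the two receivers share a channel matrix of full row rank.

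## 1 Introduction

### 1.1 Motivation

In the identification problem of Ahlswede and Dueck [1], the receiver only tests whether one message of his choice was sent. With randomized encoding, the number of messages is then doubly exponential in the blocklength. Ahlswede and Zhang [2] added a wiretapper and proved a dichotomy for finite alphabets. The secure identification capacity is the capacity of the main channel if the secrecy capacity is positive, and it is zero otherwise.

Labidi, Deppe and Boche [3] proved this dichotomy for the Gaussian wiretap channel (GWC); see [4] for a recent survey. They emphasize that their wiretapper has no limit on hardware resolution. Their legitimate receiver has no such limit either, and the quantizers in their proof become finer as the blocklength grows. For the wiretapper this is a cautious assumption. The legitimate receiver, however, has to work with the analog-to-digital converter (ADC) that was built into his device.

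This raises the question of how small a noise advantage such a receiver can use. Let the wiretapper's noise variance be $1+\varepsilon$ times that of the receiver. Without an ADC, the secrecy capacity is of order $\varepsilon$ [5], and random coding bounds such as those in [6] give secure codes of length polynomial in $1/\varepsilon$. If the ADC acted like independent additive Gaussian noise, secrecy would instead be impossible below some fixed positive $\varepsilon$. We show that neither description is correct for a quantized receiver.

Qi, Chen and Vinck [7] studied output quantization for the GWC with binary inputs. The closest earlier work is that of Nam and Lee [8]. Using two-point inputs, they proved that with ADCs at both receivers the secrecy capacity is positive whenever the channel gains differ. We do not claim positivity itself as new. To our knowledge, neither the decay of the secrecy capacity as $\varepsilon\to0$ nor the necessary blocklength has been determined, even in order of magnitude on a logarithmic scale.

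### 1.2 Contributions

For every fixed ADC with at least two levels and an unquantized wiretapper, we prove that secure identification needs blocklength
$$\exp\Big\{\frac{c_*-o(1)}{\varepsilon\ln^2(1/\varepsilon)}\Big\},\qquad\varepsilon\to0.$$
This lower bound covers all randomized codes with two or more messages and uses no power constraint. We then construct codes that attain the same constant under any fixed average power constraint and carry the full identification rate. The dichotomy therefore persists for a vanishing noise advantage, and we locate the jump. The same arguments give the logarithmic asymptotics of the secrecy capacity.

We use several known tools.

- The final code has the concatenated form of [2,3], and its secret part uses channel prefixing [9].
- The signal design uses Meixner–Pollaczek polynomials. Their role in the logarithmic rate of polynomial approximation under an exponential weight is explained by Bizeul and Klartag [10]. Chen and Wu [11] apply weighted polynomial approximation to Gaussian mixtures in a different problem.
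- The converse passes from second moments to the less noisy order, following Makur and Polyanskiy [12]. A related finite-code bound appears in Hirche [13].
- The filter in the converse has the form of van Cittert's deconvolution iteration [14].

The new ingredients are the signal of Lemma 1 and the wiretapper's estimator of Lemma 4, which meet at the same constant.

### 1.3 Outline

Section 2 gives the definitions and the channel model. Section 3 states the main theorems and proves the direct and converse parts. Section 4 treats multiple antennas, and Section 5 concludes. The two analytic lemmas are proved in the Appendix.

## 2 Preliminaries

We fix the notation, recall two known bounds and describe the channel.

### 2.1 Notation

Logarithms are natural. We write $d(\cdot,\cdot)$ for the total variation distance, $\mathbb H$ for the binary entropy, and $\varphi_s$ for the centered normal density of variance $s$. A signed measure $\nu$ has variation measure $|\nu|$, whose mass is $\|\nu\|$. We set $\operatorname{osc}f=\max f-\min f$ and $\hat u(\omega)=\int u(y)e^{-i\omega y}dy$. Implicit constants may depend on the ADC and on parameters declared fixed.

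### 2.2 Definitions and Auxiliary Results

Let $W$ be the memoryless channel to the legitimate receiver (Bob), and let $V$ be the one to the wiretapper (Eve). Put $\mathcal X_{n,P}=\{x^n:\sum_i x_i^2\le nP\}$.

**Definition 1.** An $(n,N,\lambda_1,\lambda_2,\lambda_3)$ secure identification code consists of distributions $Q_1,\dots,Q_N$ on $\mathcal X_{n,P}$ and output sets $\mathcal D_1,\dots,\mathcal D_N$ such that, for all $i\ne j$,
$$Q_iW^n(\mathcal D_i^c)\le\lambda_1,\qquad Q_jW^n(\mathcal D_i)\le\lambda_2,\qquad d(Q_iV^n,Q_jV^n)\le\lambda_3 .$$

The third condition is equivalent to the secrecy requirement of [2,3].

**Theorem 1** ([15, Corollary 2]). *Consider one use of a channel with finite alphabets, input set $\mathcal X$ and capacity $C_0$. For $0<\eta<1-\lambda_1-\lambda_2$, every identification code satisfies*
$$\ln\ln N\le\frac{C_0+\ln2}{1-\lambda_1-\lambda_2-\eta}+\ln\ln|\mathcal X|+2\ln\frac1\eta+2 .$$

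Here we have bounded the hypothesis testing term of [15] by the data processing inequality.

We also need soft covering [16], [15, Lemma 3]. Let $V'(z|u)$ be a channel density and $p$ any probability density. Let $U_1,\dots,U_M$ be independent copies of an input $U$ with output $Z$. Then
$$\mathbb E\,d\Big(\frac1M\sum_lV'(\cdot|U_l),\,P_Z\Big)\le\Pr\{V'(Z|U)>e^\gamma p(Z)\}+\frac12\sqrt{\frac{e^\gamma}M}.\tag{1}$$
This holds for any output space. The parts of the densities where $V'>e^\gamma p$ contribute at most the first term. Independence and the Cauchy–Schwarz inequality bound the remaining parts by the second.

### 2.3 Channel Model

An ADC $\mathsf q$ with $K\ge2$ levels has thresholds $\theta_1<\dots<\theta_{K-1}$ and reports which of the $K$ resulting cells contains its argument. We consider
$$W:\ Y=\mathsf q(x+\xi),\qquad V:\ Z=x+\phi,\tag{2}$$
where $\xi\sim\mathcal N(0,1)$, $\phi\sim\mathcal N(0,\rho)$ and $\rho=1+\varepsilon$. Expectation under input $x$ is written $\mathbb E_x$. The capacity $C(P)=\sup_{\mathbb EX^2\le P}I(X;Y)$ of $W$ is concave, hence continuous for $P>0$. The strong secrecy capacity for transmission, with codewords in $\mathcal X_{n,P}$, is $C_S(\varepsilon,P)$.

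The function
$$F(\tau)=\int_0^1\frac{e^{\tau v^2}-1}{v^2}\,dv-1=\sum_{k\ge1}\frac{\tau^k}{k!\,(2k-1)}-1$$
is strictly increasing and has the zero $\kappa=0.8540\ldots$ We define
$$c_*=\frac{\pi^2\kappa}2=4.214\ldots,\qquad\Lambda=\Lambda(\varepsilon)=\frac1{\varepsilon\ln^2(1/\varepsilon)}.$$
For fixed $c'>0$,
$$\varepsilon=\frac{c'}{\ln n\,(\ln\ln n)^2}\quad\Longrightarrow\quad\Lambda\sim\frac{\ln n}{c'}.\tag{3}$$
By data processing, a code remains secure when $\varepsilon$ is increased.

## 3 Identification for Gaussian Wiretap Channels with a Quantized Receiver

This section contains the two main results and their proofs.

**Theorem 2.** *Fix an ADC and $P>0$. At blocklength $n$, use the channel (2) with $\varepsilon=\varepsilon_n>0$.*

*(a) If $\liminf\varepsilon_n\ln n(\ln\ln n)^2>c_*$, there are secure identification codes with $\lambda_1,\lambda_2,\lambda_3\to0$ and $\frac1n\ln\ln N\to C(P)$. No codes with $\lambda_1,\lambda_2\to0$ have a larger asymptotic rate.*

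*(b) If $\limsup\varepsilon_n\ln n(\ln\ln n)^2<c_*$, every sequence of codes with $N\ge2$ satisfies*
$$\liminf\big(\lambda_1+\lambda_2+\sqrt{\lambda_3}\big)\ge1,$$
*even if the power constraint is removed.*

**Theorem 3.** *Fix an ADC, $P>0$, and positive $\lambda_1,\lambda_2,\lambda_3$ with $\lambda_1+\lambda_2+\sqrt{\lambda_3}<1$. Let $n_{\min}(\varepsilon)$ be the least length of a secure identification code with these parameters and $N\ge2$. Then*
$$\lim_{\varepsilon\to0}\frac{\ln n_{\min}(\varepsilon)}{\Lambda(\varepsilon)}=\lim_{\varepsilon\to0}\frac{-\ln C_S(\varepsilon,P)}{\Lambda(\varepsilon)}=c_* .$$

The following picture, which the proofs do not rely on, explains the constant. A threshold of the ADC has energy spectrum proportional to $\omega^{-2}$. Suppose the sender controls the output density near the threshold up to frequency $\Omega$. Eve's extra noise then costs her $\int_0^\Omega(e^{\varepsilon\omega^2}-1)\omega^{-2}d\omega$, while quantization costs Bob $\int_\Omega^\infty\omega^{-2}d\omega$. The two losses balance at $\varepsilon\Omega^2=\kappa$. The largest frequency that can be controlled at blocklength $n$ turns out to be about $\pi^{-1}\sqrt{2\ln n}\,\ln\ln n$.

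### 3.1 An Input Distribution for the Quantized GWC

Bob will use only the threshold $\theta_1$. In this subsection we translate it to $0$. Fix $c>c_*$ and put
$$A=\sqrt{2c\Lambda},\qquad\zeta=e^{-A^2/2}=e^{-c\Lambda},\qquad\mu_0=\tfrac12(\delta_A+\delta_{-A}),\qquad\nu_0=\tfrac12(\delta_A-\delta_{-A}).$$
Let $X_0\sim\mu_0$, $Y_0=X_0+\xi$ and $Z_0=Y_0+\sqrt\varepsilon\,\xi'$, with independent standard normal $\xi,\xi'$. Write $q_s=\mu_0*\varphi_s$, so that $Y_0$ and $Z_0$ have densities $q_1$ and $q_\rho$.

We correct this antipodal signal by a cluster of rarely used points near the threshold.

**Lemma 1.** *For small $\varepsilon$ there is an odd signed measure $\nu$, supported on at most $A^2$ points of $[-1,1]$ and with $\|\nu\|\le\zeta e^{o(\Lambda)}$, that has the following property. With*
$$g_s=\frac{(\nu_0+\nu)*\varphi_s}{q_s},\qquad b=\mathbb E[g_1(Y_0)\operatorname{sgn}Y_0],$$
*we have*
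$$b^2-\mathbb Eg_\rho(Z_0)^2\ge\zeta/A^2,\qquad\mathbb E\big(g_1(Y_0)-\operatorname{sgn}Y_0\big)^2\le\zeta.\tag{4}$$

The proof is in Appendix A.1. Note that $g_\rho(Z_0)=\mathbb E[g_1(Y_0)\mid Z_0]$. Next we turn the signed measure into a probability distribution.

**Lemma 2.** *For small $\varepsilon$ there is a random variable $S$ with $L\le A^2+2$ values in $[-A,A]$ and $\Pr\{S=A\}\ge1/3$ such that the following holds. Let $U$ be an independent uniform sign, $X=US$, $Y'=\operatorname{sgn}(X+\xi)$ and $Z=X+\phi$. Then*
$$\Delta:=I(U;Y')-I(U;Z)\ge\zeta e^{-o(\Lambda)}.$$
*The information density $\imath$ of either pair $(U,Y')$ or $(U,Z)$ satisfies $|\imath|\le1$ and $\mathbb E\operatorname{Var}(\imath\mid U,S)=O(\zeta)$. Its conditional law given $(U,S)$ depends only on $S$.*

*Proof.* Define $\beta$ and $h$ by
$$\beta^{-1/2}=A^3(1+\|\nu\|/\zeta),\qquad h=\sqrt\beta\,\|\nu\|.$$
Then $e^{-o(\Lambda)}\le\beta\le A^{-6}$ and $h\le\zeta/A^3$. Give $S$ the law
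$$\frac{\mu_0+\sqrt\beta\,|\nu|+\beta(\nu_0+\nu)}{1+h}.$$
This measure is nonnegative and has mass one. The law of $X$ is its even part $(\mu_0+\sqrt\beta|\nu|)/(1+h)$.

The channel $U\to Y'$ is binary symmetric with $\mathbb E[UY']=b_1:=\beta b/(1+h)$. Eve's posterior mean is the odd function
$$t(z)=\mathbb E[U\mid Z=z]=\beta g_\rho(z)w(z),\qquad w=\frac{q_\rho}{q_\rho+\sqrt\beta\,|\nu|*\varphi_\rho}.$$
It satisfies $|t|\le\sqrt\beta$. By (4), $|b-1|\le\sqrt\zeta$. Since $w\le1$,
$$b_1^2-\mathbb Et(Z)^2\ge\frac{\beta^2}{1+h}\big(b^2-hb^2-\mathbb Eg_\rho(Z_0)^2\big)\ge\frac{\beta^2\zeta}{2A^2}.\tag{5}$$

As $\varepsilon A^2\to0$, the signs of $X_0,Y_0,Z_0$ agree except with probability $O(\zeta)$. Conditional expectation contracts $L^2$, so (4) gives $\mathbb E(g_\rho(Z_0)-\operatorname{sgn}Z_0)^2=O(\zeta)$. The same bound then holds with $\operatorname{sgn}X_0$ in place of $\operatorname{sgn}Z_0$. Moreover, $\mathbb E[1-w(Z_0)]\le h$. Separating the event $|X|\ne A$, which has probability at most $h$, we obtain
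$$\mathbb E\big(t(Z)-\beta\operatorname{sgn}X\big)^2\le O(\beta^2\zeta)+4\beta h=O(\beta\zeta/A^3).\tag{6}$$
We also have $(b_1-\beta)^2=O(\beta^2\zeta)$ and $|t|+b_1\le2\sqrt\beta$. Hence
$$\mathbb E\big(t(Z)^2-b_1^2\big)^2=O(\beta^2\zeta/A^3).\tag{7}$$

Put $\Psi(s)=\sum_{k\ge1}s^k/(2k(2k-1))$. Then $I(U;Y')=\Psi(b_1^2)$ and $I(U;Z)=\mathbb E\Psi(t(Z)^2)$. On $[0,1/4]$ we have $\Psi'\ge1/2$ and $0\le\Psi''\le1$. Taylor expansion at $b_1^2$, together with (5) and (7), gives
$$\Delta\ge\frac{\beta^2\zeta}{4A^2}-O\Big(\frac{\beta^2\zeta}{A^3}\Big)\ge\zeta e^{-o(\Lambda)}.$$

The information densities are $\ln(1+b_1UY')$ and $\ln(1+Ut(Z))$. The variance bounds follow from $\Pr\{Y'\ne\operatorname{sgn}X\}=O(\zeta)$ and (6), because the logarithm is Lipschitz near $1$. The last assertion follows from the symmetry of the noise. ∎

### 3.2 Optimal Secure Coding Scheme

We first build a wiretap code. To remove the fluctuations caused by $S$, we fix its composition.

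**Lemma 3.** *Fix $c'>c>c_*$. Let $\varepsilon\to0$ and $m\ge e^{c'\Lambda}$. There are $M''\to\infty$ distributions on $[\theta_1-A,\theta_1+A]^m$ that Bob distinguishes with maximal error $o(1)$ and whose outputs at Eve have maximal pairwise distance $o(1)$.*

*Proof.* Round each probability of $S$ down to a multiple of $1/m$ and assign the remaining mass to $A$. The resulting type is within $L/m$ of $P_S$ in total variation, and it is at most $1+3L/m$ times $P_S$. Its type class therefore has $P_S^m$-probability at least $(m+1)^{-L}e^{-3L}$.

To send $u^m\in\{\pm1\}^m$, draw $S^m$ uniformly from this class and transmit the letters $\theta_1+u_iS_i$. After translation by $\theta_1$, the resulting channel to Eve satisfies
$$V'(z^m|u^m)\le(m+1)^Le^{3L}\prod_ip_{Z|U}(z_i|u_i).\tag{8}$$

Put $\Gamma=m\Delta/5$. We have $m\zeta\ge m^{1-c/c'}$, $L=O(\ln m)$ and $\Delta\ge\zeta m^{-o(1)}$. Therefore
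$$\frac{\Gamma}{L\ln m}\to\infty,\qquad\frac{m\zeta+L}{\Gamma^2}\to0 .$$
Given $(U^m,S^m)$, the single-letter information densities of either receiver are independent. By Lemma 2, their sum has variance $O(m\zeta+L)$ and mean $mI+O(L)$, where $I$ is the corresponding mutual information. By Chebyshev's inequality, the sum is within $\Gamma/2$ of $mI$ with probability $1-o(1)$.

Let $M''=\lceil e^\Gamma\rceil$. Draw $2M''$ bins, each with $\lceil e^{mI(U;Z)+2\Gamma}\rceil$ independent uniform sign vectors. A bin is sent by choosing one of its words uniformly. Bob looks for the unique word with
$$\sum_i\ln(1+b_1u_iY_i')>mI(U;Y')-\Gamma .$$
The transmitted word passes this test with probability $1-o(1)$. For an independent word, the exponential of the left side has mean one. Markov's inequality and the union bound show that some other word passes with probability at most $8e^{-\Gamma}$.

For Eve, apply (1) with $p=p_Z^m$ and $\gamma=mI(U;Z)+\Gamma$. By (8), the output of each bin has expected distance $o(1)$ from one common distribution. Choose a codebook for which the sum of error and distance, averaged over the bins, is $o(1)$. Keep the better half of the bins. ∎

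*Proof of Theorem 2(a).* By monotonicity we may take $\varepsilon_n=c''/(\ln n(\ln\ln n)^2)$ with fixed $c''>c'>c>c_*$. Put $m=\lceil n/\ln^2n\rceil$. By (3), Lemma 3 applies for large $n$. Its words have energy $O(m\ln n)=o(n)$.

Fix $0<P'<P$ and $0<R<C(P')$. Take a transmission code for $W$ of length $n-m$, power $P'$ and size $M'=\lceil e^{nR}\rceil$, with vanishing maximal error. Two independent uniformly random maps $\{1,\dots,M'\}\to\{1,\dots,M''\}$ agree on a fraction at least $3/\ln M''$ of their arguments with probability at most $(2e^{-3})^{M'}\le e^{-2M'}$. Hence there are $N=\lfloor e^{M'}\rfloor$ maps, any two of which agree on a smaller fraction. Assign one map to each message.

The sender draws $j$ uniformly and sends it with the transmission code. She then sends the value of her message's map at $j$ with the code of Lemma 3. Bob decodes both parts and checks them against the map of the message he is testing. Both error probabilities vanish, and the power constraint holds for large $n$.

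The law of $j$ does not depend on the message. Given $j$, Eve's observations under any two messages have distance $o(1)$, so $\lambda_3\to0$. Letting $P'\uparrow P$ and $R\uparrow C(P)$ slowly gives the claimed rate.

For optimality, cover the simplex of Bob's output distributions by polynomially many closed sets of diameter at most $n^{-2}$. In each nonempty preimage under $x\mapsto W(\cdot|x)$, choose an input of least norm. Replacing every letter by its representative preserves the power constraint and changes the errors by at most $1/n$. The admissible words now form the input set $\mathcal X$ of a finite channel with capacity at most $nC(P)$ and $\ln\ln|\mathcal X|=O(\ln n)$. Theorem 1 with $\eta=1/n$ gives $\limsup\frac1n\ln\ln N\le C(P)$. ∎

*Proof of the direct part of Theorem 3.* Take two of the distributions of Lemma 3, with $m=\lceil e^{c'\Lambda}\rceil$. Pad them with zeros to length $m\lceil(A+|\theta_1|)^2/P\rceil$. This gives $\ln n_{\min}\le(c'+o(1))\Lambda$.

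The memoryless binary-input wiretap channel $U\to(Y',Z)$ of Lemma 2 supports every rate below $I(U;Y')-I(U;Z)$ with strong secrecy [9,16,17]. Use it for a fraction $P/(A+|\theta_1|)^2$ of the time and send zero otherwise. Then $C_S\ge e^{-(c+o(1))\Lambda}$. Finally let $c,c'\downarrow c_*$. ∎

### 3.3 Characterization of the Optimal Threshold

The converse rests on the following lemma, proved in Appendix A.2. It says that Eve can estimate every statistic of Bob with almost the same mean and almost no additional variance. Her estimator does not depend on the input.

**Lemma 4.** *Fix $0<c<c_*$. For small $\varepsilon$ there is a linear map $T_0$ from real functions on Bob's $K$ outputs to real functions on $\mathbb R$, with $T_01=1$, such that uniformly in $x\in\mathbb R$ and $f$,*
$$|\mathbb E_xT_0f(Z)-\mathbb E_xf(Y)|\le o(e^{-c\Lambda})\operatorname{osc}f,\tag{9}$$
$$\operatorname{Var}_xT_0f(Z)\le\operatorname{Var}_xf(Y)+o(e^{-c\Lambda})(\operatorname{osc}f)^2.\tag{10}$$

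A small change of Bob's channel removes the error terms.

**Lemma 5.** *Fix $0<c<c_*$ and put $\eta=e^{-c\Lambda}$. For small $\varepsilon$ there is a channel $\tilde W$ with $\sup_xd(W(\cdot|x),\tilde W(\cdot|x))\le\eta$ and the following property. For every $n$ and every function $f$ of $n$ outputs, there is a function $t$ on $\mathbb R^n$ such that, for all distributions $Q$ on $\mathbb R^n$,*
$$\mathbb E_{QV^n}t=\mathbb E_{Q\tilde W^n}f,\qquad\mathbb E_{QV^n}t^2\le\mathbb E_{Q\tilde W^n}f^2.\tag{11}$$

*Proof.* Let $\mathsf u$ be the uniform distribution on the outputs. Put
$$Tf=(1-\eta)T_0f+\eta\,\mathbb E_{\mathsf u}f,\qquad\tilde W(y|x)=\mathbb E_xT\mathbf 1_{\{y\}}(Z).$$
The numbers $\tilde W(y|x)$ sum to one. By (9),
$$\tilde W(\cdot|x)\ge(1-\eta)W(\cdot|x)+\tfrac\eta2\mathsf u .$$
Thus $\tilde W$ is a channel within distance $\eta$ of $W$, and
$$\operatorname{Var}_{\tilde W(\cdot|x)}f\ge(1-\eta)\operatorname{Var}_xf(Y)+\frac\eta{4K}(\operatorname{osc}f)^2\ge\operatorname{Var}_xTf(Z),$$
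where the last step uses (10).

So, for every $x$, the same map $T$ is a mean-preserving contraction from $L^2(\tilde W(\cdot|x))$ to $L^2(V(\cdot|x))$. Tensor products of Hilbert space contractions are contractions. Hence $t=T^{\otimes n}f$ satisfies (11) for every point mass $Q$, and by integration for every $Q$. ∎

*Proof of Theorem 2(b) and of the converse part of Theorem 3.* Take any code with $N\ge2$ and apply Lemma 5 to $f=2\cdot\mathbf 1_{\mathcal D_1}-1$. Let $p_1,p_2$ be Eve's densities under the first two messages. Replacing $W^n$ by $\tilde W^n$ changes each probability by at most $n\eta$. Therefore
$$2(1-\lambda_1-\lambda_2-2n\eta)\le\int t\,(p_1-p_2)\le\Big(\int t^2(p_1+p_2)\int|p_1-p_2|\Big)^{1/2}\le2\sqrt{\lambda_3}.$$
Thus, for every $c<c_*$ and all small $\varepsilon$, every code of any length and power satisfies
$$\lambda_1+\lambda_2+\sqrt{\lambda_3}\ge1-2ne^{-c\Lambda}.\tag{12}$$
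This proves the lower bound on $n_{\min}$. In Theorem 2(b), monotonicity lets us increase $\varepsilon_n$ to $c'/(\ln n(\ln\ln n)^2)$ with $c'<c<c_*$. Then $ne^{-c\Lambda}\to0$ by (3), and (12) gives the claim.

It remains to bound $C_S$. Recall that $\chi^2(p\|p')=\sup_f\{2\mathbb E_pf-\mathbb E_{p'}f^2-1\}$. Hence (11) implies
$$\chi^2(Q\tilde W^n\|Q'\tilde W^n)\le\chi^2(QV^n\|Q'V^n)\quad\text{for all }Q,Q'.$$
The identity $D(p\|p')=\int_0^1\chi^2(p\|(1-s)p+sp')\,ds/s$ transfers this inequality to relative entropy. So $I(M;\tilde Y^n)\le I(M;Z^n)$ for the message $M$ of any transmission code, where $\tilde Y^n$ is the output of $\tilde W^n$.

Couple the outputs so that $\Pr\{Y_i\ne\tilde Y_i\}\le\eta$ for each $i$. Then
$$I(M;Y^n)\le I(M;\tilde Y^n)+H(Y^n|\tilde Y^n)\le I(M;Z^n)+n\big(\mathbb H(\eta)+\eta\ln K\big).$$
Fano's inequality gives $C_S\le\mathbb H(\eta)+\eta\ln K=e^{-(c+o(1))\Lambda}$. Now let $c\uparrow c_*$. ∎

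## 4 Identification for the Quantized Gaussian MIMO Channel

We now show that a fixed number of additional antennas, given to both receivers, does not move the threshold when the channel matrix has full row rank.

### 4.1 Channel Model

Fix $\mathbf H\in\mathbb R^{N_R\times N_T}$ of rank $N_R$. The multiple-input multiple-output (MIMO) channel is
$$Y_l=\mathsf q_l\big((\mathbf H\boldsymbol x)_l+\xi_l\big),\qquad Z_l=(\mathbf H\boldsymbol x)_l+\phi_l,\qquad l=1,\dots,N_R.\tag{13}$$
Each $\mathsf q_l$ is a fixed ADC, and the noises are independent with the variances in (2). The power constraint is $\sum_i\|\boldsymbol x_i\|^2\le nP$. Complex channels with separate in-phase and quadrature converters are covered by doubling the dimensions.

### 4.2 Threshold of the MIMO Channel

**Theorem 4.** *Theorems 2 and 3 hold for (13) with the same constant $c_*$, where $C(P)$ is the capacity of the quantized MIMO main channel.*

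*Proof.* Choose $\boldsymbol v$ with $\mathbf H\boldsymbol v=(1,0,\dots,0)^{\mathsf T}$. The inputs $x\boldsymbol v$ realize (2) on the first antenna and produce only noise on the others. They multiply energies by the constant $\|\boldsymbol v\|^2$. Send the wiretap codes of Section 3.2 along $\boldsymbol v$, and use a MIMO transmission code for the index $j$. The rest of Section 3.2, including the bound on the rate, is unchanged.

For the converse, a code of length $n$ induces input distributions for $nN_R$ scalar channels. Tensorize the maps $T$ of the individual converters. This gives (12) with $nN_R$ in place of $n$, and it gives $C_S\le e^{-(c+o(1))\Lambda}$ as before. ∎

## 5 Conclusions

We determined how far the dichotomy for secure identification extends when the legitimate receiver has a fixed finite resolution and the wiretapper has none of this restriction. The full rate survives down to a noise advantage of $c_*/(\ln n(\ln\ln n)^2)$, and below this threshold secure identification fails for two messages. The converter changes the required blocklength from polynomial to almost exponential in $1/\varepsilon$.

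The results are asymptotic for a fixed converter. Its resolution does not affect $c_*$, but it does affect how small $\varepsilon$ must be before our estimates apply, and we make no claim about practical blocklengths. Converters that are refined with $n$, peak power constraints, and the behavior exactly at the threshold are not treated here.

## A Appendix

### A.1 Construction of the Signal: Proof of Lemma 1

Put
$$\Omega=\frac A\pi\ln\frac{A^2}{\ln^4A},\qquad D=\Big\lceil\frac{A^2}{\ln^2A}\Big\rceil,\qquad\gamma=\frac{\varphi_1(A)}\Omega .$$
Then $\Omega/A\to\infty$, $\gamma\asymp\zeta/(A\ln A)$ and $\varepsilon\Omega^2\to\tau:=2c/\pi^2>\kappa$. We will use the formula $q_s(y)=\varphi_s(A)e^{-y^2/(2s)}\cosh(Ay/s)$.

**Step 1: A band-limited correction.** Define
$$u(y)=\frac2\pi\int_0^\Omega\frac{\omega e^{\varepsilon\omega^2}}{A^2+\omega^2}\sin(\omega y)\,d\omega,\qquad g^\circ(y)=\frac{\sinh Ay+u(y)}{\cosh Ay}.\tag{14}$$
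The weight of the sine in (14) has integral $O(\ln A)$. Thus $|u|=O(\ln A)$, and differentiation gives $|u'|=O(\Omega)$.

Let $u_0(y)=e^{-A|y|}\operatorname{sgn}y$, so that $\hat u_0=-2i\omega/(A^2+\omega^2)$. Then
$$g^\circ-\operatorname{sgn}=(u-u_0)\operatorname{sech}Ay,\qquad\hat u=\hat u_0\,e^{\varepsilon\omega^2}\mathbf 1_{\{|\omega|\le\Omega\}}.$$
Plancherel's theorem and $|\hat u_0|\le2/|\omega|$ give
$$\mathbb E\big(g^\circ(Y_0)-\operatorname{sgn}Y_0\big)^2\le\varphi_1(A)\|u-u_0\|_2^2\le(E_1+o(1))\gamma,\tag{15}$$
where
$$E_1=\frac4\pi\Big(\int_0^1\frac{(e^{\tau v^2}-1)^2}{v^2}dv+1\Big).$$

Next,
$$\mathbb E\operatorname{Var}(g^\circ(Y_0)|Z_0)=\frac12\iiint(g^\circ(y)-g^\circ(y'))^2\,\frac{q_1(y)q_1(y')}{q_\rho(z)}\,\varphi_\varepsilon(z-y)\varphi_\varepsilon(z-y')\,dy\,dy'\,dz .$$
Rescale all three variables by $1/\Omega$. Since $A/\Omega\to0$ and $\varepsilon A^2\to0$, both $q_1(y/\Omega)/\varphi_1(A)$ and $q_\rho(y/\Omega)/\varphi_1(A)$ tend to $1$ pointwise. By dominated convergence,
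$$g^\circ(y/\Omega)\to G(y)=\frac2\pi\int_0^1e^{\tau v^2}\frac{\sin vy}v\,dv .$$
Fatou's lemma gives
$$\liminf\frac{\mathbb E\operatorname{Var}(g^\circ(Y_0)|Z_0)}\gamma\ge\frac12\int\varphi_{2\tau}(s)\|G(\cdot+s)-G\|_2^2\,ds=:E_2.\tag{16}$$
By Plancherel's theorem,
$$E_2=\frac4\pi\int_0^1\frac{e^{2\tau v^2}(1-e^{-\tau v^2})}{v^2}dv,\qquad\text{so}\qquad E_2-E_1=\frac4\pi F(\tau)>0.\tag{17}$$

**Step 2: Polynomial approximation.** The Meixner–Pollaczek polynomials are defined by
$$\sum_{k\ge0}\Pi_k(x)z^k=(1+z^2)^{-1/2}e^{x\arctan z},\qquad|z|<1.$$
They are orthonormal for the density $\frac12\operatorname{sech}(\pi x/2)$ [10, Lemma 6]. Differentiation in $z$ gives $(k+1)\Pi_{k+1}=x\Pi_k-k\Pi_{k-1}$. Hence $\Pi_k$ has the parity of $k$, and the absolute values of its coefficients sum to at most one.

Put $x=2Ay/\pi$, $s=\pi\omega/(2A)$ and $z=i\tanh s$. Then
$$e^{i\omega y}=\operatorname{sech}s\sum_{k\ge0}\Pi_k(x)(i\tanh s)^k .$$
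For $0\le\omega\le\Omega$, the sum of the terms with $k\ge D$ has squared norm
$$\tanh^{2D}s\le\exp(-2De^{-2s})\le e^{-2\ln^2A}.$$
Insert the imaginary part of the truncated series into (14). This gives an odd real polynomial $p$ of degree less than $D$. For large $A$, the absolute values of its coefficients sum to at most $A^D$. By Minkowski's inequality,
$$\int(p-u)^2\operatorname{sech}(Ay)\,dy=O(e^{-2\ln^2A}).\tag{18}$$

**Step 3: A finite constellation.** Let $\sigma(y)=A^2\sinh(y/A^2)$ and $x_j=j/A^2$. Then
$$\tilde u(y):=p(\sigma(y))=\sum_{|j|<D}a_je^{x_jy},\qquad a_{-j}=-a_j,\qquad\sum_j|a_j|\le A^{3D}=e^{o(\Lambda)}.$$
We claim that
$$\int(\tilde u-u)^2e^{-y^2/2}\operatorname{sech}(Ay)\,dy=o(1/\Omega).\tag{19}$$
For $|y|\le A^2$ we have $|\sigma(y)-y|\le|y|^3/A^4$. Hence $A|\sigma(y)-y|\le y^2/2$, and
$$e^{-y^2/2}\operatorname{sech}(Ay)\le\operatorname{sech}(A\sigma(y))\,\sigma'(y).$$
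On this range, $p\circ\sigma-u\circ\sigma$ contributes $O(e^{-2\ln^2A})$ by (18), and $u\circ\sigma-u$ contributes $O(\Omega^2A^{-8})$. For $|y|>A^2$, the bound $|\tilde u-u|\le2A^{3D}e^{|y|}$ gives a contribution $O(e^{-A^4/4})$. This proves (19).

Define
$$\nu=\zeta\sum_ja_je^{x_j^2/2}\delta_{x_j}.$$
It is odd and has the required support and norm. Since $\nu*\varphi_1=\zeta\varphi_1\tilde u$, we have $g_1=(\sinh Ay+\tilde u)/\cosh Ay$. Thus (19) says that $\mathbb E(g_1(Y_0)-g^\circ(Y_0))^2=o(\gamma)$.

By the triangle inequality in $L^2$, the outer bounds in (15) and (16) remain true with $g_1$ in place of $g^\circ$. The first of them gives the second inequality in (4). Finally, by (17),
$$\begin{aligned}b^2-\mathbb Eg_\rho(Z_0)^2&\ge2b-1-\mathbb Eg_\rho(Z_0)^2\\&=\mathbb E\operatorname{Var}(g_1(Y_0)|Z_0)-\mathbb E(g_1(Y_0)-\operatorname{sgn}Y_0)^2\\&\ge\big(\tfrac4\pi F(\tau)-o(1)\big)\gamma\ \ge\ \zeta/A^2\end{aligned}$$
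for small $\varepsilon$. ∎

### A.2 Construction of the Wiretapper's Estimator: Proof of Lemma 4

The parameters below are independent of those in A.1. Fix $c<c_1<c_2<c_*$ and put
$$B=\sqrt{2c_1\Lambda},\qquad a=\frac{\sqrt{2c_2\Lambda}}\pi,\qquad J=\lceil\Lambda\ln\Lambda\rceil,\qquad\ell=\ln J,\qquad\Omega=a\ell .$$
Then $\varepsilon\Omega^2\to\tau:=2c_2/\pi^2<\kappa$ and $B/\Omega\to0$. Also, $B=2\alpha_0a$ with a constant $\alpha_0<\pi/2$. Fix $\alpha\in(\alpha_0,\pi/2)$.

**Step 1: The filter.** Define
$$\psi(\omega)=e^{-\varepsilon\omega^2/2}\operatorname{sech}^2\frac\omega{2a},\qquad k(\omega)=e^{\varepsilon\omega^2/2}\big(1-(1-\psi(\omega))^J\big).$$
The function $k$ is even, and it is analytic in a neighborhood of the strip $|\operatorname{Im}\omega|\le\alpha a$. We claim that in this strip
$$|k(\omega)-1|=O\big(\min\{1,|\omega|^2/\Omega^2\}\big),\tag{20}$$
and that for fixed real $v\ne\pm1$ and $|t|\le\alpha$,
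$$k(\Omega v+iat)\to k_\infty(v):=e^{\tau v^2/2}\mathbf 1_{\{|v|<1\}}.\tag{21}$$

Write $\omega/a=z=s+it$ and $\delta=\varepsilon a^2\sim\tau/\ell^2$. Then $2/\psi=e^{\delta z^2/2}(1+\cosh z)$, and
$$|1+\cosh z|=\cosh s+\cos t,\qquad\operatorname{Re}(1+\cosh z)\ge1+\cos\alpha\cosh s .$$
For $|s|\le\ell$ we have $e^{\delta z^2/2}=e^{\delta s^2/2}(1+O(1/\ell))$, where $1\le e^{\delta s^2/2}=O(1)$. Hence $|\psi|\asymp e^{-|s|}$ and $2\operatorname{Re}(1/\psi)-1\ge\frac12\cos\alpha\cosh s$. The identity $|1-\psi|^2=1-|\psi|^2(2\operatorname{Re}(1/\psi)-1)$ now gives a constant $c_0>0$ with
$$|1-\psi|\le\exp(-c_0e^{-|s|}),\qquad|s|\le\ell.\tag{22}$$
As $J=e^\ell$, the function $k$ is bounded on this range, and (21) holds for $|v|<1$.

For $|s|\ge\ell$ we have $J|\psi|=O(1)$. Thus $|1-(1-\psi)^J|=O(J|\psi|)$ and $|k|=O(e^{\ell-|s|})$. This proves boundedness on the rest of the strip, and (21) for $|v|>1$.

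It remains to prove (20) for $|s|\le\ell/2$. There $|1-\psi|=O(|z|^2)$, by Taylor expansion for $|z|\le1$ and by (22) otherwise. Applying (22) to the other $J-1$ factors gives
$$|k-1|=O(\delta|z|^2)+O\big(|z|^2\exp(-\tfrac12c_0e^{\ell/2})\big)=O(|z|^2/\ell^2),$$
as required.

**Step 2: The estimator.** Define real functions $r$ and $R$ by
$$\hat r=\frac{k-1}{i\omega},\qquad\hat R=\frac{1-k}{\omega^2}.$$
Then $r$ is odd, $R$ is even and $R'=r$. By (20), both transforms are analytic in the strip and uniformly square integrable on its horizontal lines. We may therefore shift the line of integration to $\operatorname{Im}\omega=\pm\alpha a$. Fourier inversion and Plancherel's theorem give
$$|R(y)|=O(\Omega^{-1}e^{-\alpha a|y|}),\qquad\int R^2e^{2\alpha a|y|}dy=O(\Omega^{-3}),\qquad\int r^2e^{2\alpha a|y|}dy=O(\Omega^{-1}).\tag{23}$$
With (20), (21) and dominated convergence, they also give
$$\Omega\Big(\int r^2\cosh(2\alpha ay)\,dy-2R(0)\Big)\to\frac1{2\pi}\int\frac{(k_\infty-1)^2+2(k_\infty-1)}{v^2}\,dv=\frac{F(\tau)}\pi<0.\tag{24}$$

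Regard functions of Bob's output as step functions on $\mathbb R$. Define $T_0$ by linearity from
$$T_01=1,\qquad T_0\mathbf 1_{(\theta_j,\infty)}=\mathbf 1_{(\theta_j,\infty)}+r(\cdot-\theta_j).$$

**Step 3: The bias.** As a function of $x-\theta_j$, the bias for $f=\mathbf 1_{(\theta_j,\infty)}$ has Fourier transform
$$\frac{ke^{-\rho\omega^2/2}-e^{-\omega^2/2}}{i\omega}=-\frac{e^{-\omega^2/2}(1-\psi)^J}{i\omega}.$$
On the real line, $0\le1-\psi\le\min\{1,\omega^2\}$. Use (22) for $|\omega|\le B$, where $|s|\le\pi$. The bias is then at most
$$\frac1{2\pi}\int|\omega|e^{-\omega^2/2}(1-\psi)^{J-1}d\omega\le e^{-c_0e^{-\pi}(J-1)}+e^{-B^2/2}=O(e^{-c_1\Lambda}).$$
Every jump of $f$ has size at most $\operatorname{osc}f$, so (9) follows.

**Step 4: The variance.** Fix $x$. Subtract a constant so that $f$ vanishes on a cell whose closure contains $x$. Let $H_j$ be the open half-line with endpoint $\theta_j$ that does not meet this cell. Almost everywhere,
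$$f=\sum_jf_j\mathbf 1_{H_j},\qquad T_0f=\sum_jf_j(\mathbf 1_{H_j}+r_j),\qquad|f_j|\le\operatorname{osc}f .$$
Here $r_j(y)=r(y-\theta_j)$ for a right half-line and $r_j(y)=r(\theta_j-y)$ for a left one. In view of (9), it suffices to prove
$$\mathcal E:=\mathbb E_x(T_0f(Z))^2-\mathbb E_xf(Y)^2\le o(e^{-c\Lambda})(\operatorname{osc}f)^2.\tag{25}$$
Write $w=\varphi_\rho(\cdot-x)$ and $w_j=w(\theta_j)$.

*Case 1: some $|x-\theta_j|$ exceeds $B$.* Then every threshold is at distance at least $B_0=B-(\theta_{K-1}-\theta_1)$ from $x$. Put $\eta_0=e^{-B_0^2/(2\rho)}=e^{-(c_1+o(1))\Lambda}$. For every $j$ we have $\int_{H_j}w\le\eta_0$. Moreover,
$$(y-x)^2\ge2B_0|y-x|-B_0^2\ge B_0^2-2B_0|y-\theta_j|,$$
so $w(y)\le\eta_0e^{B|y-\theta_j|}$. By (23), $\int wr_j^2=O(\eta_0)$. This proves (25).

*Case 2: $|x-\theta_j|\le B$ for all $j$.* Concavity of $\ln w$ gives
$$w(y)\le w_je^{b_j(y-\theta_j)},\qquad|b_j|\le B=2\alpha_0a.\tag{26}$$
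Expand
$$\mathcal E=\sum_{j,l}f_jf_l\Big[\int_{H_j\cap H_l}\big(w-\varphi_1(\cdot-x)\big)+2\int_{H_l}wr_j+\int wr_jr_l\Big].$$
Put $\gamma_{jl}=\sqrt{w_jw_l}/\Omega$. We estimate the three integrals uniformly in $x$.

*First integral.* The set $H_j\cap H_l$ is empty, or it is the half-line whose endpoint is farther from $x$. The difference of the two Gaussian tails is at most $\varepsilon B\min\{w_j,w_l\}$ in absolute value. This is $o(\gamma_{jl})$, because $\varepsilon B\Omega\to0$.

*Second integral.* Integrate by parts using $R'=r$. For $j=l$, the boundary term is $-w_jR(0)$. For $j\ne l$, (23) and (26) bound its absolute value by
$$w_l|R(\theta_l-\theta_j)|=O\big(\gamma_{jl}e^{-(\alpha-\alpha_0)a|\theta_l-\theta_j|}\big)=o(\gamma_{jl}).$$
In both cases, the remaining integral has absolute value at most
$$\Big(\int_{H_l}\frac{w'^2}w\Big)^{1/2}\Big(\int wR(\cdot-\theta_j)^2\Big)^{1/2}=O\big(\sqrt{Bw_l}\,\sqrt{w_j\Omega^{-3}}\big)=o(\gamma_{jl}).$$
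The first factor is a Gaussian tail estimate, valid because $H_l$ points away from $x$. The second follows from (23) and (26).

*Third integral.* For $j\ne l$, bound $w$ by the geometric mean of the bounds (26) for $j$ and $l$, and use $|y-\theta_j|+|y-\theta_l|\ge|\theta_j-\theta_l|$. The Cauchy–Schwarz inequality and (23) give
$$\int w|r_jr_l|\le\sqrt{w_jw_l}\,e^{-(\alpha-\alpha_0)a|\theta_j-\theta_l|}\int r^2e^{2\alpha a|y|}dy=o(\gamma_{jl}).$$
For $j=l$, (26) and the evenness of $r^2$ give $\int wr_j^2\le w_j\int r^2\cosh(2\alpha ay)\,dy$.

Since $K$ is fixed, all the error terms together are $o(\Omega^{-1})\sum_jf_j^2w_j$. By (24),
$$\mathcal E\le\frac{F(\tau)/\pi+o(1)}\Omega\sum_jf_j^2w_j\le0$$
for small $\varepsilon$. This proves (25), and hence (10). ∎
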